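\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Norm}[1]{\Bigl\lVert#1\Bigr\rVert}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\tr}{tr}
\newcommand{\algbox}[1]{\par\medskip\noindent\fbox{\parbox{0.97\linewidth}{#1}}\par\medskip}

\title{Optimal Closeness Testing in General Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $m$ samples from each of two discrete distributions $p$ and $q$, how small a difference between them can be detected? Chan, Diakonikolas, Valiant and Valiant answered this for the $\ell_1$ and $\ell_2$ norms. We answer it, up to absolute constants, for every norm that depends only on the numbers $|p_i-q_i|$, and for the $\ell_1$ or trace norm of every linear image of $p-q$. One formula covers all these cases: the detectable distance is the error of \emph{learning} a distribution from $m^{3/2}$ samples, plus an explicit Gaussian term. The formula is a lower bound in every norm. For the first family, a single linear-time tester is optimal in all the norms at once.

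We also show that $\ell_1$ is the hardest norm of its dimension. For data in the unit ball of any $r$-dimensional normed space, $O(\max\{r^{2/3}/\eps^{4/3},r^{1/2}/\eps^2\})$ samples distinguish mean zero from a mean of norm at least $\eps$.
\end{abstract}

\section{Introduction}

Suppose we can sample from two unknown distributions $p$ and $q$, and must decide whether they are equal or far apart. If the domain has $n$ elements and ``far'' means $\norm{p-q}_1\ge\eps$, Chan, Diakonikolas, Valiant and Valiant~\cite{CDVV14} showed that the right number of samples is
\begin{equation}\label{eq:cdvv}
\Theta\bigl(\max\{n^{2/3}/\eps^{4/3},\ n^{1/2}/\eps^2\}\bigr).
\end{equation}
With a different statistic they also settled the problem for $\ell_2$ distance.

Often neither distance is the relevant one. Domain elements may have different costs, or lie in a metric space. We may care only about certain marginals, or about differences that survive a noisy channel. Each such choice defines a norm on $p-q$. For learning there is a theory that handles all norms together: the optimal error is a Rademacher average. Optimal closeness testers have instead been designed one distance at a time. In particular, it has been unclear whether the exponent $2/3$ in~\eqref{eq:cdvv} comes from counting repeated symbols or from a general relation between testing and learning.

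\smallskip
\emph{We give one formula for the optimal accuracy of closeness testing, prove that it is a lower bound in every norm, and give testers that attain it in several broad families of norms.} Learning in $\ell_1$ takes $n/\eps^2$ samples, and the first term of~\eqref{eq:cdvv} is exactly the $2/3$ power of this number. This is the relation that persists, even on domains so large that no symbol is seen twice.

\medskip
\noindent{\bf Related Work.}
Closeness testing was introduced by Batu et al.~\cite{BFR00}. The lower bound in~\eqref{eq:cdvv} builds on~\cite{Pan08,Val11}, and a close relative of the $\ell_1$ statistic of~\cite{CDVV14} appears in~\cite{ADJ12}. Later work on $\ell_1$ gave a reduction to $\ell_2$ testing by ``flattening''~\cite{DK16}, the dependence on the error probability~\cite{DGK21}, and local minimax rates~\cite{LCS22}. Other distances that have been treated include earth mover's distance~\cite{DNNR11} and the distance defined by unions of $k$ intervals~\cite{DKN15}, where the exponent is $4/5$. When one distribution is known, the $\ell_s$ norms are treated in~\cite{Wag15,CC22}. The special role of $s=4/3$ for uniformity testing was found by Waggoner~\cite{Wag15}.

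For a general class of distinguishers, Bun, Desai and Ferreira Pinto~\cite{BDF26} study identity testing and relate it to testable learning. The sample complexity of testable learning is determined by Rademacher complexity up to a quadratic gap~\cite{GKK23}. We know of no earlier closeness bounds that are tight to constant factors over a general family of norms. Quadratic statistics normalized by a regularized sample covariance are familiar from kernel testing~\cite{HBM07,HSL24}. Our analysis of them assumes only bounded data and loses no logarithmic factor.

\medskip
\noindent{\bf Notation.}
Distributions on $[n]$, $n\ge2$, are vectors in $\R^n$, and $\norm{\cdot}$ is a seminorm on $\R^n$. Its \emph{rank} is the codimension of its kernel. It is \emph{absolute} if $\norm a$ depends only on $|a_1|,\dots,|a_n|$; it is then nondecreasing in each $|a_i|$. The letters $\sigma_j$ denote independent uniform signs. The seminorm has \emph{cotype $2$ with constant $\kappa$} if $\sum_j\norm{x_j}^2\le\kappa^2\,\E\norm{\sum_j\sigma_jx_j}^2$ for all finite families $(x_j)$. Conditioning on absolute values gives the same inequality with standard Gaussians in place of the signs. For matrices, $\norm\cdot_\op$, $\norm\cdot_F$ and $\norm\cdot_{\tr}$ are the operator, Frobenius and trace norms.

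Let $\eps^*(m)$ be the infimum of the $\eps$ for which some tester, given $m$ samples from each of $p$ and $q$, distinguishes $p=q$ from $\norm{p-q}\ge\eps$ with probability at least $2/3$. With $V=\{e_i-e_j:i,j\in[n]\}$, define
\begin{align*}
R(N)&=\max_{v_1,\dots,v_N\in V}\ \E\Norm{\frac1N\sum_{j=1}^N\sigma_jv_j},\\
\rho(m)&=\max_{v_1,\dots,v_m\in V}\ \max_{\Gamma\succeq0,\ \norm\Gamma_F\le1}
\Bigl(\E_{g\sim\mathcal N(0,\Gamma)}\Norm{\frac1m\sum_{j=1}^mg_jv_j}^2\Bigr)^{1/2}.
\end{align*}
Arguments of $R$ are rounded down. Up to a factor of $8$, $R(N)$ is the minimax error of learning a distribution from $N$ samples (Lemma~\ref{lem:learn}). Since $0\in V$, both $NR(N)$ and $m\rho(m)$ are nondecreasing. The triangle inequality and $\sum_j\Gamma_{jj}^{1/2}\le m^{3/4}$ give $\rho(m)\le R(1)\,m^{-1/4}$.

\medskip
\noindent{\bf Our Results.}
The main theorem is the following.

\begin{theorem}\label{thm:main}
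For every seminorm and every $m\ge1$, we have $\eps^*(m)=\Omega(R(m^{3/2})+\rho(m))$. Moreover,
\[
\eps^*(m)=\Theta\bigl(R(m^{3/2})+\rho(m)\bigr)
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] the seminorm is absolute;
\item[(b)] $\norm a=\norm{Ta}_1$ or $\norm a=\norm{Ta}_{\tr}$, for an arbitrary linear map $T$;
\item[(c)] the seminorm has cotype $2$ with constant $\kappa$, and rank at most $m^{3/2}$.
\end{enumerate}
All constants are absolute, except that the upper bound in (c) depends on $\kappa$.
\end{theorem}

By approximation, case (b) covers every seminorm that embeds in $L_1$. Examples are weighted sums of total variation distances between marginals, earth mover's distance on any tree, sliced $1$-Wasserstein distance, maximum mean discrepancy for any kernel, and total variation distance after any channel. For instance, consider $d$ uses of a memoryless channel with capacity $\mathsf C$ nats. Testing whether two input distributions are equal or have distant outputs takes $\exp(\frac23\mathsf Cd+o(d))$ input samples (Corollary~\ref{cor:channel}). The upper bound does need a hypothesis on the seminorm; Appendix~\ref{app:more} gives an example where it fails.

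In case (a) more is true. Let
\[
\cU_m=\bigl\{a=a'+a''\ :\ \norm a_1\le1,\quad\norm{a'}_2\le m^{-3/4},\quad\norm{a''}_{4/3}\le m^{-1/2}\bigr\}.
\]

\begin{theorem}\label{thm:abs}
There are an absolute constant $C$ and a linear-time tester, whose only input is $m$ samples from each of $p$ and $q$, that distinguishes $p=q$ from $p-q\notin C\cdot\cU_m$ with probability at least $2/3$. For every absolute seminorm,
\[
\eps^*(m)=\Theta\Bigl(\max_{a\in\cU_m}\norm a\Bigr).
\]
Hence this one tester is optimal, up to an absolute constant, for all absolute seminorms.
\end{theorem}

For example, if $\norm a=\sum_ic_i|a_i|$ and $m\ge n^{2/3}$, then $\eps^*(m)=\Theta(\norm c_2m^{-3/4}+\norm c_4m^{-1/2})$. Unit weights give the two terms of~\eqref{eq:cdvv}. For a fixed $1<s\le2$ and unrestricted domain size, testing in $\ell_s$ takes $\Theta(\eps^{-\max\{2,\,2s/(3s-3)\}})$ samples as $\eps\to0$, with a transition at $s=3/2$.

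The third result makes no assumption on the norm, and its null hypothesis constrains only the mean.

\begin{theorem}\label{thm:dim}
Let $X$ be any $r$-dimensional normed space and $0<\eps\le1$. There is a tester that takes $O(\max\{r^{2/3}/\eps^{4/3},r^{1/2}/\eps^2\})$ samples from an arbitrary distribution on the unit ball of $X$, with mean $\mu$, and distinguishes $\mu=0$ from $\norm\mu\ge\eps$ with probability at least $2/3$. The constant is absolute.
\end{theorem}

\begin{corollary}\label{cor:moments}
Fix any real functions $f_1,\dots,f_r$ on a finite domain of any size. Say that $p$ and $q$ \emph{agree} if $\E_pf_l=\E_qf_l$ for all $l$. Then $O(\max\{r^{2/3}/\eps^{4/3},r^{1/2}/\eps^2\})$ samples distinguish the case that $p$ and $q$ agree from the case that $\norm{p-p'}_1+\norm{q-q'}_1\ge\eps$ for all $p',q'$ that agree.
\end{corollary}

Taking the $f_l$ to be the indicators of the domain elements gives $\ell_1$ closeness testing. By~\eqref{eq:cdvv}, neither bound can be improved as a function of $r$ and $\eps$.

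\medskip
\noindent{\bf Learning a Euclidean norm.}
Both testers of~\cite{CDVV14} sum the terms $(X_i-Y_i)^2-X_i-Y_i$, where $X_i,Y_i$ are the two counts of element $i$. Their $\ell_1$ tester divides each term by $X_i+Y_i$, and their $\ell_2$ tester does not divide. Theorem~\ref{thm:abs} comes from dividing by $\sqrt{X_i+Y_i}$.

For other norms, counts carry too little information. We map the samples into a Euclidean space and use ridge regression to write $p-q$ as a combination of observed samples plus a remainder. The combination is tested with a quadratic form fitted to those samples, which costs $\rho(m)$. The remainder costs $R(m^{3/2})$. The difficulty is that the sample covariance need not approximate the true covariance, and a fitted form might put its weight where the approximation is poor. We therefore regress on two batches jointly but fit a form to each batch separately. Each batch then controls the variance of the other's form, by exchangeability.

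\medskip
\noindent{\bf Structure of the paper.}
Section~\ref{sec:abs} gives the tester for absolute norms, Section~\ref{sec:mean} proves Theorem~\ref{thm:dim}, and Section~\ref{sec:general} gives the tester for case (b). Section~\ref{sec:lb} proves the lower bounds. Case (c) and the examples are in the appendix.

\medskip
\noindent{\bf Remark.}
Besides the minimax theorem, the main text uses three classical facts.
\begin{enumerate}
\item[(F1)] Every $r$-dimensional normed space has coordinates in which $\norm x_2\le\norm x\le\sqrt r\norm x_2$~\cite{Joh48}.
\item[(F2)] The trace norm has cotype $2$ with an absolute constant~\cite{TJ74}.
\item[(F3)] If $S=\sum_j\sigma_jx_j$, then $\E\norm S^2\le2(\E\norm S)^2$~\cite{LO94}. By the central limit theorem this also holds for centered Gaussian $S$. In both cases the Paley--Zygmund inequality gives $\Pr[\norm S\ge\frac12\E\norm S]\ge\frac18$.
\end{enumerate}

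\section{Closeness testing in absolute norms}\label{sec:abs}

The tester is as follows.

\algbox{Input: $\Poi(m)$ samples from each of $p$ and $q$, in which element $i$ appears $X_i$ and $Y_i$ times.
\begin{enumerate}
\item Compute $\displaystyle Z=\sum_{i:\,X_i+Y_i>0}\frac{(X_i-Y_i)^2-X_i-Y_i}{\sqrt{X_i+Y_i}}$.
\item Accept if $Z\le10\sqrt m$, and reject otherwise.
\end{enumerate}}

\begin{proposition}\label{prop:abs}
Let $m\ge1$ be real. With probability at least $0.96$, the tester accepts if $p=q$ and rejects if $p-q\notin45\,\cU_m$.
\end{proposition}

Write $a=p-q$ and $\lambda_i=m(p_i+q_i)$, and put
\[
\Delta=m^2\sum_i\frac{a_i^2}{\sqrt{2+\lambda_i}}.
\]
The summands $Z_i$ of $Z$ are independent. Fix $i$ with $\lambda_i>0$, and let $J=X_i+Y_i\sim\Poi(\lambda_i)$. Given $J$, the difference $X_i-Y_i$ is a sum of $J$ independent signs with mean $\theta=ma_i/\lambda_i$. Writing these signs as $\theta+\xi_1,\dots,\theta+\xi_J$, we have
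\begin{equation}\label{eq:expand}
(X_i-Y_i)^2-J=J(J-1)\theta^2+2(J-1)\theta\sum_k\xi_k+\sum_{k\ne l}\xi_k\xi_l.
\end{equation}

\begin{lemma}\label{lem:mean}
$\E Z\ge\Delta$, and $\E Z=0$ if $p=q$.
\end{lemma}

\begin{proof}
By~\eqref{eq:expand}, $\E[Z_i\mid J]=\theta^2h(J)$, where $h(j)=\sqrt j\,(j-1)$. Shifting the Poisson sum by two and applying Jensen's inequality gives $\E h(J)=\lambda_i^2\,\E(J+2)^{-1/2}\ge\lambda_i^2/\sqrt{\lambda_i+2}$. Now sum over $i$.
\end{proof}

\begin{lemma}\label{lem:var}
$\Var Z\le4m+14\sqrt m\,\Delta$.
\end{lemma}

\begin{proof}
Given $J$, the two sums in~\eqref{eq:expand} are uncorrelated, so $\Var[Z_i\mid J]\le4J(J-1)\theta^2+2J$. The expectation of this bound is $4\lambda_i^2\theta^2+2\lambda_i$. Next, $0\le h(j+1)-h(j)\le\frac32\sqrt j$. The Poincar\'e inequality for the Poisson distribution therefore gives
\[
\Var h(J)\le\lambda_i\,\E\bigl(h(J+1)-h(J)\bigr)^2\le\tfrac94\lambda_i^2.
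\]
Hence $\Var Z_i\le2\lambda_i+7m^2a_i^2$. Finally, $\sum_i\lambda_i=2m$, and $m^2\norm a_2^2\le2\sqrt m\,\Delta$ because $2+\lambda_i\le4m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:abs}]
By Chebyshev's inequality, the tester rejects with probability at most $0.04$ when $p=q$. When $\Delta\ge1000\sqrt m$, it accepts with probability at most $(4m+14\sqrt m\Delta)/(0.99\Delta)^2<0.02$.

It remains to show that $\Delta<1000\sqrt m$ implies $a\in45\,\cU_m$. Let $a'$ be the restriction of $a$ to $\{i:\lambda_i\le2\}$, and let $a''=a-a'$. Then $\norm{a'}_2^2\le2\Delta/m^2\le2000\,m^{-3/2}$. By H\"older's inequality,
\[
\norm{a''}_{4/3}^2\le\Bigl(\sum_{\lambda_i>2}\frac{a_i^2}{\sqrt{\lambda_i}}\Bigr)\Bigl(\sum_i\lambda_i\Bigr)^{1/2}
\le\frac{\sqrt2\,\Delta}{m^2}\sqrt{2m}\le\frac{2000}m.
\]
Since $\norm a_1\le2$ and $2000<45^2$, we are done.
\end{proof}

Given exactly $m\ge50$ samples from each distribution, we run the tester with parameter $m/50$. By Markov's inequality it runs out of samples with probability at most $0.04$. For $m<50$, every $p-q$ lies in a constant multiple of $\cU_m$. This proves the first assertion of Theorem~\ref{thm:abs}, and with it the bound $\eps^*(m)=O(\max_{a\in\cU_m}\norm a)$.

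\section{Mean testing in an arbitrary norm}\label{sec:mean}

We now prove Theorem~\ref{thm:dim}. The two lemmas of this section are also used in Section~\ref{sec:general}.

\algbox{Input: $k+m$ samples $x_1,\dots,x_k,u_1,\dots,u_m$ from the unit ball of $X$, written in the coordinates of (F1), where $m\ge2$ and $k=\min\{r,m\}$.
\begin{enumerate}
\item Let $A=I+\sum_{j=1}^kx_jx_j^\top$, and compute $Z=\frac1{m(m-1)}\sum_{i\ne j}u_i^\top A^{-1}u_j$.
\item Accept if $Z\le880/(m\sqrt k)$, and reject otherwise.
\end{enumerate}}

\begin{proposition}\label{prop:mean}
If $m\sqrt k>7040\,r/\eps^2$, the tester distinguishes $\mu=0$ from $\norm\mu\ge\eps$ with probability at least $0.9$.
\end{proposition}

The hypothesis holds once $m\ge C\max\{r^{2/3}/\eps^{4/3},r^{1/2}/\eps^2\}$, so this implies Theorem~\ref{thm:dim}. The first lemma is the standard analysis of a quadratic statistic. It is the vector form of the $\ell_2$ tester of~\cite{CDVV14}; see also~\cite{CQ10}.

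\begin{lemma}\label{lem:quad}
Let $u_1,\dots,u_m$, $m\ge2$, be bounded i.i.d.\ vectors with mean $\mu$. Let $Q\succeq0$ be a random matrix independent of them, with $\E(u_1^\top Qu_2)^2\le b$. Put
\[
Z=\frac1{m(m-1)}\sum_{i\ne j}u_i^\top Qu_j,\qquad\tau=\frac{220\sqrt b}m.
\]
With probability at least $0.9$, we have $|Z-\mu^\top Q\mu|\le\frac12\mu^\top Q\mu+\tau$. On this event, $Z\le\tau$ if $\mu=0$, and $Z>\tau$ if $\mu^\top Q\mu>4\tau$.
\end{lemma}

\begin{proof}
Condition on $Q$. Let $s=\mu^\top Q\mu$, $\Sigma=\E u_1u_1^\top$ and $t=\norm{Q^{1/2}\Sigma Q^{1/2}}_F/m$. Then $\E Z=s$ and $\E(u_1^\top Qu_2)^2=m^2t^2$. The variance formula for $U$-statistics gives
\[
\Var Z\le\frac4m\,\mu^\top Q\Sigma Q\mu+\frac{2m^2t^2}{m(m-1)}\le4st+4t^2.
\]
So with probability at least $0.95$ we have $|Z-s|\le\sqrt{80st}+9t\le s/2+49t$. By Markov's inequality over $Q$, $t\le\sqrt{20b}/m$ with probability at least $0.95$.
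\end{proof}

The first bound of the next lemma is a matrix analogue of the flattening lemma of~\cite{DK16}. The second bound is the key to Section~\ref{sec:general}. Exchangeability is used in a similar way to analyze ridge regression in~\cite{MR22}.

\begin{lemma}\label{lem:flat}
Let $u,u',x_1,\dots,x_k$ be i.i.d.\ vectors in the Euclidean unit ball. Let $F$ and $G\succeq0$ be fixed matrices of compatible sizes, and let $A=I+F^\top F+\sum_jx_jx_j^\top$. Then
\[
\E\bigl(u^\top A^{-1}u'\bigr)^2\le\frac{16}k,\qquad
\E\bigl(u^\top A^{-1}F^\top GFA^{-1}u'\bigr)^2\le\Bigl(\frac{21\norm G_F}k\Bigr)^2.
\]
\end{lemma}

\begin{proof}
Let $U$ be the matrix with rows $u,u',x_1,\dots,x_k$, in this order. Define
\[
\bar A=I+F^\top F+U^\top U,\qquad H=U\bar A^{-1}U^\top,\qquad K=U\bar A^{-1}F^\top GF\bar A^{-1}U^\top.
\]
The matrices $U\bar A^{-1/2}$ and $F\bar A^{-1/2}$ are contractions. Thus every row of $H$ has length at most $1$, and $\norm K_F\le\norm G_F$. Permuting the rows of $U$ leaves $\bar A$ unchanged, so all $(k+2)(k+1)$ ordered pairs of distinct indices play the same role. Averaging over these pairs gives
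\begin{equation}\label{eq:exch}
\E H_{12}^2\le\frac1k,\qquad
\E K_{12}^2\le\frac{\norm G_F^2}{k^2},\qquad
\E H_{12}^2K_{11}^2\le\frac{\E\sum_iK_{ii}^2\sum_jH_{ij}^2}{k^2}\le\frac{\norm G_F^2}{k^2}.
\end{equation}

We now pass from $\bar A$ to $A$. Let $Y$ have columns $u,u'$, and let $M=Y^\top A^{-1}Y$. This $2\times2$ matrix is positive semidefinite with entries in $[-1,1]$. From $\bar A=A+YY^\top$ we get
\begin{equation}\label{eq:update}
A^{-1}Y=\bar A^{-1}Y(I+M).
\end{equation}
Let $H'$ and $K'$ be the leading $2\times2$ blocks of $H$ and $K$. Multiplying~\eqref{eq:update} by $Y^\top$ gives $H'=I-(I+M)^{-1}$. Therefore
\[
|u^\top A^{-1}u'|=|M_{12}|=\det(I+M)\,|H_{12}|\le4|H_{12}|,
\]
which proves the first bound. By~\eqref{eq:update} again, the quantity in the second bound is the $(1,2)$ entry of $(I+M)K'(I+M)$. Its absolute value is at most
\[
5|K_{12}|+2|M_{12}|(K_{11}+K_{22})\le5|K_{12}|+8|H_{12}|K_{11}+8|H_{12}|K_{22}.
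\]
Apply Minkowski's inequality and~\eqref{eq:exch}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
By Lemma~\ref{lem:flat} with $F=0$, Lemma~\ref{lem:quad} applies to $Q=A^{-1}$ with $\tau=880/(m\sqrt k)$. This handles $\mu=0$. Suppose $\norm\mu\ge\eps$, and choose $f$ of dual norm $1$ with $f^\top\mu\ge\eps$. Then $\norm f_2^2\le r$ and $|f^\top x_j|\le1$, so $f^\top Af\le r+k\le2r$. By Cauchy--Schwarz,
\[
\mu^\top A^{-1}\mu\ge\frac{(f^\top\mu)^2}{f^\top Af}\ge\frac{\eps^2}{2r}>4\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
Write $f=(f_1,\dots,f_r)$. Let $X$ be the span of the vectors $f(i)-f(j)$, with their convex hull as its unit ball. Drawing $i\sim p$ and $j\sim q$ gives a point $f(i)-f(j)$ of this ball, with mean $\mu=\E_pf-\E_qf$. If $\norm\mu=\delta$, then $\mu=\delta(\E_{p''}f-\E_{q''}f)$ for some distributions $p'',q''$. The distributions $(p+\delta q'')/(1+\delta)$ and $(q+\delta p'')/(1+\delta)$ then agree, and they are within $2\delta$ of $p$ and $q$ respectively. So in the far case $\norm\mu\ge\eps/4$, and Theorem~\ref{thm:dim} applies.
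\end{proof}

\section{Closeness testing in $\ell_1$-type and trace norms}\label{sec:general}

In this section the seminorm has cotype $2$ with constant $\kappa$. The tester uses a matrix $\Phi$ and numbers $\eta,\gamma\ge0$ such that
\begin{equation}\label{eq:factor}
\norm{\Phi v}_2\le1\ \text{ for }v\in V,\qquad
\norm a\le\eta\norm a_1+\gamma\norm{\Phi a}_2\ \text{ whenever }\sum_ia_i=0.
\end{equation}
These are constructed in Lemma~\ref{lem:trace}. For an integer $k\ge2$, set
\[
\beta=\gamma+3\eta\sqrt k,\qquad\tau=220\bigl(4\beta^2k^{-3/2}+42\kappa^2\rho(k)^2\bigr).
\]

\algbox{Input: samples $i_1,\dots,i_{3k}$ from $p$ and $i'_1,\dots,i'_{3k}$ from $q$.
\begin{enumerate}
\item Let $v_j=e_{i_j}-e_{i'_j}$ and $u_j=\Phi v_j$. Split the indices into three batches $I_1,I_2,I_3$ of size $k$.
\item For $s=1,2$, let $U_s$ have rows $(u_j)_{j\in I_s}$, and let $G_s$ be the matrix given by Lemma~\ref{lem:ellipsoid} for $(v_j)_{j\in I_s}$.
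\item Let $A=I+U_1^\top U_1+U_2^\top U_2$ and $Q=\beta^2A^{-1}+\sum_{s=1,2}A^{-1}U_s^\top G_sU_sA^{-1}$.
\item Compute $Z=\frac1{k(k-1)}\sum_{i\ne j\in I_3}u_i^\top Qu_j$. Accept if $Z\le\tau$, and reject otherwise.
\end{enumerate}}

\begin{proposition}\label{prop:general}
There is an absolute constant $C$ such that, with probability at least $0.9$, the tester accepts if $p=q$ and rejects if $\norm{p-q}>C(\eta+\gamma k^{-3/4}+\kappa\rho(k))$.
\end{proposition}

The analysis uses cotype only through the next lemma.

\begin{lemma}\label{lem:ellipsoid}
For any $v_1,\dots,v_k\in V$ there is a $k\times k$ matrix $G\succeq0$ such that $\norm G_F\le(\kappa k\rho(k))^2$ and $\norm{\sum_jw_jv_j}^2\le w^\top Gw$ for all $w\in\R^k$.
\end{lemma}

\begin{proof}
Write $Lw=\sum_jw_jv_j$. If $\norm{Lw}$ is always zero, take $G=0$. Otherwise let $\mathcal K$ be the convex hull of $\{ww^\top:\norm{Lw}=1\}$. Consider a convex combination $\Gamma=\sum_l\alpha_lw^{(l)}w^{(l)\top}\in\mathcal K$. With independent standard Gaussians $z_l$, the vector $g=\sum_lz_l\sqrt{\alpha_l}\,w^{(l)}$ has law $\mathcal N(0,\Gamma)$. Cotype and the definition of $\rho$ give
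\[
\kappa^{-2}\le\E\norm{Lg}^2\le k^2\rho(k)^2\norm\Gamma_F.
\]
Let $\Gamma_0$ have the least Frobenius norm in the closure of $\mathcal K$. Then $\norm{\Gamma_0}_F\ge(\kappa k\rho(k))^{-2}$, and $\tr(\Gamma_0\Gamma)\ge\norm{\Gamma_0}_F^2$ for all $\Gamma\in\mathcal K$. Take $G=\Gamma_0/\norm{\Gamma_0}_F^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
We first bound the noise. Let $u,u'$ be two vectors of the third batch. Condition on the first batch, which fixes $U_1$ and $G_1$, and apply Lemma~\ref{lem:flat} with $F=U_1$ and with the second batch as $x_1,\dots,x_k$. This controls the term $\beta^2A^{-1}$ and the term $s=1$ of $Q$. Exchanging the two batches controls the term $s=2$. By Minkowski's inequality,
\[
\bigl(\E(u^\top Qu')^2\bigr)^{1/2}\le\frac{4\beta^2}{\sqrt k}+42\kappa^2k\rho(k)^2.
\]
So Lemma~\ref{lem:quad} applies with the stated $\tau$. The mean of $u$ is $\mu=\Phi a$, where $a=p-q$. In particular $\mu=0$ when $p=q$.

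We next bound the signal, for every outcome of the first two batches. For $s=1,2$, let $w^{(s)}=U_sA^{-1}\mu$ and $a^{(s)}=\sum_{j\in I_s}w^{(s)}_jv_j$. Let $a^{(0)}=a-a^{(1)}-a^{(2)}$, whose coordinates sum to zero. The definition of $A$ gives
\[
\Phi a^{(0)}=A^{-1}\mu,\qquad
\norm{A^{-1}\mu}_2^2+\norm{w^{(1)}}_2^2+\norm{w^{(2)}}_2^2=\mu^\top A^{-1}\mu.
\]
In particular $\norm{a^{(0)}}_1\le2+2\sqrt{2k}\,(\mu^\top A^{-1}\mu)^{1/2}$. By~\eqref{eq:factor},
\[
\norm{a^{(0)}}\le2\eta+\beta\,(\mu^\top A^{-1}\mu)^{1/2}.
\]
Also $\norm{a^{(s)}}^2\le w^{(s)\top}G_sw^{(s)}$ for $s=1,2$. Adding the three bounds and using Cauchy--Schwarz,
\[
\norm a\le2\eta+(3\mu^\top Q\mu)^{1/2}.
\]
Thus $\norm a>2\eta+\sqrt{12\tau}$ forces $\mu^\top Q\mu>4\tau$. Since $\sqrt\tau=O(\eta+\gamma k^{-3/4}+\kappa\rho(k))$, the proposition follows.
\end{proof}

It remains to construct $\Phi$, with $\eta$ and $\gamma$ controlled by the learning error. In case (b) we may assume that $T$ takes values in Hermitian matrices with the trace norm. Indeed, a vector can be written as a diagonal matrix, and a matrix $x$ can be replaced by $\frac12\bigl(\begin{smallmatrix}0&x\\x^*&0\end{smallmatrix}\bigr)$. Put $x_i=T(e_i-e_1)$, so that $Ta=\sum_ia_ix_i$ whenever $\sum_ia_i=0$.

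The next lemma is an inequality of noncommutative Rosenthal type (compare~\cite{JX08}). We give a direct proof, using the approximation argument of Haagerup and Musat~\cite{HM07}.

\begin{lemma}\label{lem:rosenthal}
Let $\nu$ be a distribution on $[n]$ and $N\ge1$ an integer. Let $\Lambda(\nu)$ be the maximum of $\sum_i\nu_i\tr(\phi_ix_i)$ over Hermitian $\phi_1,\dots,\phi_n$ with $\norm{\phi_i}_\op\le1$ and $\sum_i\nu_i\phi_i^2\preceq I/N$. Then $\Lambda(\nu)\le\frac{48}{17}R(N)$.
\end{lemma}

\begin{proof}
For a tuple $\phi=(\phi_i)$ of matrices, define the norm
\[
[\phi]=\max\Bigl\{\max_i\norm{\phi_i}_\op,\ \Norm{N\sum_i\nu_i\phi_i^*\phi_i}_\op^{1/2}\Bigr\}.
\]
The feasible tuples are the Hermitian ones with $[\phi]\le1$. For any matrices $D,D'$ we have $[(D\phi_iD')_i]\le\norm D_\op\norm{D'}_\op[\phi]$.

Let $\phi$ attain $\Lambda(\nu)$, and put
\[
B=\sum_i\nu_i\cos(\phi_i/2),\qquad s_i=2\sin(\phi_i/2),\qquad
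\tilde\phi_i=\frac1N\sum_{j=1}^NB^{j-1}s_iB^{N-j}.
\]
Each $\tilde\phi_i$ is Hermitian. Since $(1-\frac1{8N})I\preceq B\preceq I$, we have $\norm{I-B^l}_\op\le\frac18$ for $0\le l\le N$. For real $|y|\le1$, we have $|2\sin(y/2)|\le|y|$ and $|2\sin(y/2)-y|\le|y|/24$. Hence $[s]\le1$, $[s-\phi]\le\frac1{24}$ and $[\tilde\phi-s]\le\frac14$. So $[\phi-\tilde\phi]\le\frac7{24}$.

Draw $i_1,\dots,i_N$ independently from $\nu$, and form the unitary matrix
\[
O=\prod_{j=1}^N\exp\bigl(\sqrt{-1}\,\sigma_j\phi_{i_j}/2\bigr).
\]
Its factors are independent, and each has mean $B$. Given $i_j$, the mean of $\sigma_j$ times the $j$th factor is $\sqrt{-1}\,s_{i_j}/2$. Therefore
\[
\frac N2\Bigl|\sum_i\nu_i\tr(\tilde\phi_ix_i)\Bigr|
=\Bigl|\E\tr\Bigl(O\sum_j\sigma_jx_{i_j}\Bigr)\Bigr|
\le\E\Norm{\sum_j\sigma_jx_{i_j}}_{\tr}\le NR(N).
\]
Writing $\phi=\tilde\phi+(\phi-\tilde\phi)$ gives $\Lambda(\nu)\le2R(N)+\frac7{24}\Lambda(\nu)$.
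\end{proof}

\begin{lemma}\label{lem:trace}
In case (b), for every integer $N\ge1$ there is a $\Phi$ satisfying~\eqref{eq:factor} with $\eta=3R(N)$ and $\gamma=12\sqrt N\,R(N)$.
\end{lemma}

\begin{proof}
If $R(N)=0$, take $\Phi=0$. Otherwise, for $W\succeq0$ define
\[
\psi_i(W)=\max\bigl\{\tr(\phi x_i)-\tr(W\phi^2):\ \phi\text{ Hermitian},\ \norm\phi_\op\le1\bigr\}\ge0.
\]
The objective is concave in $\phi$ and affine in $W$, and $\psi_i$ is convex. We apply the minimax theorem twice, first over the simplex of distributions $\nu$ and then over the compact set of tuples $(\phi_i)$ of Hermitian contractions:
\begin{align*}
\inf_{W\succeq0}\Bigl(\frac{\tr W}N+\max_i\psi_i(W)\Bigr)
&=\max_\nu\,\max_{(\phi_i)}\,\inf_{W\succeq0}
\Bigl(\sum_i\nu_i\tr(\phi_ix_i)+\tr\Bigl[W\Bigl(\frac IN-\sum_i\nu_i\phi_i^2\Bigr)\Bigr]\Bigr)\\
&=\max_\nu\Lambda(\nu)<\eta.
\end{align*}
So there is a single $W\succeq0$ with $\tr W\le N\eta$ and $\psi_i(W)\le\eta$ for all $i$.

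Let $\phi_i$ attain $\psi_i(W)$, and let $y_i=x_i-W\phi_i-\phi_iW$ be the gradient of the objective at $\phi_i$. First-order optimality says that $\tr(\phi_iy_i)=\norm{y_i}_{\tr}$. Hence
\[
\norm{y_i}_{\tr}+\norm{W^{1/2}\phi_i}_F^2=\psi_i(W)\le\eta.
\]
Let the $i$th column of $\Phi$ be $W^{1/2}\phi_i/(2\sqrt\eta)$, viewed as a real vector. The columns have length at most $\frac12$, so $\norm{\Phi v}_2\le1$ on $V$. If $\sum_ia_i=0$ and $\phi_a=\sum_ia_i\phi_i$, then $Ta=\sum_ia_iy_i+W\phi_a+\phi_aW$. Thus
\[
\norm{Ta}_{\tr}\le\eta\norm a_1+2\sqrt{\tr W}\,\norm{W^{1/2}\phi_a}_F
\le\eta\norm a_1+4\eta\sqrt N\,\norm{\Phi a}_2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(b)]
For $m\ge6$, take $N=\lfloor m^{3/2}\rfloor$ and $k=\lfloor m/3\rfloor$, so that $\rho(k)\le6\rho(m)$. Combine (F2), Lemma~\ref{lem:trace} and Proposition~\ref{prop:general}. For $m<6$, note that $\norm{p-q}\le R(1)$ always holds. Hence $\eps^*(m)\le R(1)=O(R(m^{3/2}))$.
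\end{proof}

\section{Lower bounds}\label{sec:lb}

The next two propositions hold for every seminorm, and together they give the lower bound in Theorem~\ref{thm:main}. Both use the following reduction.

Fix vectors $v_t=e_{i_t}-e_{j_t}$ in $V$, and let $\pi$ be a distribution on pairs $(t,s)$ with $s=\pm1$. Map $(t,+1)$ to $(i_t,j_t)$ and $(t,-1)$ to $(j_t,i_t)$. Let $p$ and $q$ be the laws of the two coordinates. Then $p-q=\E_\pi[sv_t]$, and $2m$ draws from $\pi$ supply $m$ independent samples from each of $p$ and $q$. Call $\pi$ \emph{balanced} if $s$ is uniform and independent of $t$; in that case $p=q$.

Let $\eps>\eps^*(m)$. Majority voting gives a test that uses $M=C_0m$ draws from $\pi$, for an absolute integer $C_0\ge2$, with the following guarantee. With probability at least $0.99$, it accepts if $\pi$ is balanced and rejects if $\norm{\E_\pi[sv_t]}\ge\eps$.

The first proposition hides light elements among heavy ones, as in~\cite{BFR00,Val11,CDVV14}. Here the elements are the vectors that attain the Rademacher average.

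\begin{proposition}\label{prop:lbR}
$\eps^*(m)=\Omega(R(m^{3/2}))$.
\end{proposition}

\begin{proof}
Let $k=100M$, $N=\lceil C_1k^{3/2}\rceil$ and $\lambda=k/N\le1$, where $C_1$ is a large absolute constant. Let $v_1,\dots,v_N$ attain $R(N)$. We show that $\eps^*(m)\ge R(N)/6$. This suffices because $NR(N)$ is nondecreasing. Suppose not, and take the test above for $\eps=R(N)/6$.

Choose independent bits $B_t$ with mean $\lambda$, and signs $\sigma_t$. Draw each pair $(t,s)$ an independent Poisson number of times, with mean
\[
\tfrac12(\lambda+B_t)\quad\text{in experiment 0},\qquad
\tfrac12(\lambda+B_t+\lambda s\sigma_t)\quad\text{in experiment 1}.
\]
Put the draws in random order. Given $B$ and $\sigma$, they are i.i.d.\ from the distribution $\pi$ proportional to these means, and their number is $\Poi(k+\sum_tB_t)$. With probability at least $0.99$ there are at least $M$ of them. In that case run the test on the first $M$, and otherwise accept.

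In experiment 0, $\pi$ is balanced, so the rejection probability is at most $0.01$. In experiment 1,
\[
\E_\pi[sv_t]=\frac{\lambda\sum_t\sigma_tv_t}{k+\sum_tB_t}.
\]
Chebyshev's inequality gives $\sum_tB_t\le2k$ with probability at least $0.99$. By (F3), this mean therefore has norm at least $R(N)/6$ with probability at least $\frac18-0.01$. So the rejection probability exceeds $0.11$.

We now show that the two experiments are close. In each of them, the counts for different $t$ are independent. Let $P_0(x,y)$ and $P_1(x,y)$ be the probabilities that $(t,+1)$ appears $x$ times and $(t,-1)$ appears $y$ times. With $z=\lambda+B_t\le2$ and $l=x+y$,
\[
P_1(x,y)-P_0(x,y)=\frac{2^{-l}}{x!\,y!}\,
\E\Bigl[e^{-z}\bigl((z+\lambda\sigma_t)^x(z-\lambda\sigma_t)^y-z^l\bigr)\Bigr].
\]
Expand the product in powers of $\lambda\sigma_t$. The constant term cancels, and the linear term has mean zero. The other terms total at most $\sum_{j\ge2}\binom lj z^{l-j}\lambda^j\le\lambda^23^l$ in absolute value. The event $B_t=1$ gives $P_0(x,y)\ge\lambda e^{-2}2^{-l}/(x!\,y!)$. Hence
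\[
\chi^2(P_1\|P_0)\le e^2\lambda^3\sum_{x,y\ge0}\frac{(9/2)^{x+y}}{x!\,y!}=e^{11}\lambda^3.
\]
The $\chi^2$ divergence between the full experiments is then at most $\exp(e^{11}k^3/N^2)-1$. For large $C_1$ their total variation distance is below $0.05$, a contradiction.
\end{proof}

The second proposition uses Ingster's second moment method~\cite{IS03}. The mixture $(p+q)/2$ is the same in all of its instances.

\begin{proposition}\label{prop:lbrho}
$\eps^*(m)=\Omega(\rho(m))$.
\end{proposition}

\begin{proof}
Let $v_1,\dots,v_m$ and $\Gamma$ attain $\rho(m)$, and let $c>0$ be a small absolute constant. Let $\theta$ be distributed as $cg$, with $g\sim\mathcal N(0,\Gamma)$, conditioned on $\norm{cg}_\infty\le1$. The excluded event has probability at most $\sum_t\E(cg_t)^4\le3c^4$. Under $\pi_\theta$, let $t$ be uniform in $[m]$ and let $\E[s\mid t]=\theta_t$. The distribution $\pi_0$ is balanced. By (F3), the mean $\E_{\pi_\theta}[sv_t]=\frac1m\sum_t\theta_tv_t$ has norm at least $c\rho(m)/3$ with probability at least $\frac18-3c^4$.

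Let primes denote independent copies, and let $\zeta_i$ be the eigenvalues of $\Gamma$, so that $\sum_i\zeta_i^2\le1$. Then
\begin{align*}
1+\chi^2\bigl(\E_\theta\pi_\theta^{\otimes M}\,\big\|\,\pi_0^{\otimes M}\bigr)
&=\E\Bigl(1+\frac{\theta^\top\theta'}m\Bigr)^M
\le\frac{\E\exp(C_0c^2g^\top g')}{(1-3c^4)^2}\\
&=\frac{\prod_i(1-C_0^2c^4\zeta_i^2)^{-1/2}}{(1-3c^4)^2}
\le\frac{(1-C_0^2c^4)^{-1/2}}{(1-3c^4)^2}.
\end{align*}
For small $c$ the total variation distance is below $0.05$. A test for $\eps=c\rho(m)/3$ would reject with probability above $0.11$ under the mixture and at most $0.01$ under $\pi_0$. So $\eps^*(m)\ge c\rho(m)/3$.
\end{proof}

For absolute seminorms, these two bounds match the tester of Section~\ref{sec:abs}.

\begin{proposition}\label{prop:lbabs}
For every absolute seminorm, $\max_{a\in\cU_m}\norm a=O(R(m^{3/2})+\rho(m))$.
\end{proposition}

\begin{proof}
Relabel so that $\norm{e_1}\le\norm{e_2}$. If $a\in\cU_m$, then $a-a_1e_1$ and $a_1e_2$ also lie in $\cU_m$. Losing a factor of $2$, we may therefore assume $a_1=0$. Write $a=a'+a''$ as in the definition of $\cU_m$. Coordinatewise,
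\[
|a|\le\min\{|a|,|a'|\}+\min\{|a|,|a''|\}.
\]
The entries of the last vector that are at most $m^{-5/4}$ have sum of squares at most $m^{-2/3}m^{-5/6}=m^{-3/2}$. It is thus enough to bound $\norm b$ for the following two kinds of vectors $b\ge0$ with $b_1=0$. In both cases we use Jensen's inequality in the form $\E\norm S\ge\norm{(\E|S_i|)_i}$.

\emph{Case 1: $\norm b_1\le1$ and $\norm b_2^2\le1/N$, where $N=\lfloor m^{3/2}\rfloor$.}
Choose $v_1,\dots,v_N$ independently, each equal to $e_i-e_1$ with probability $\nu_i=(b_i+Nb_i^2)/2$ and to $0$ with the remaining probability. Let $S=\sum_j\sigma_jv_j$. For $i\ne1$ and $t=N\nu_i$, we have $\E S_i^2=t$ and $\E S_i^4\le t+3t^2$. H\"older's inequality gives
\[
\E|S_i|\ge\frac t{\sqrt{1+3t}}\ge\tfrac12\min\{t,\sqrt t\}\ge\frac{Nb_i}4.
\]
Hence $R(N)\ge\norm b/4$.

\emph{Case 2: $\norm b_{4/3}\le m^{-1/2}$, and every nonzero $b_i$ exceeds $m^{-5/4}$.}
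For $b_i>0$ let $k_i=m^{5/3}b_i^{4/3}$. Then $k_i>1$ and $\sum_ik_i\le m$. Take $\lfloor k_i\rfloor$ copies of $e_i-e_1$, and pad with zeros to get $v_1,\dots,v_m$. Give all copies of $e_i-e_1$ one common Gaussian coefficient of variance $(mk_i)^{-1/2}$, independently for each $i$. Then $\norm\Gamma_F^2\le\sum_ik_i/m\le1$. Coordinate $i$ of $\frac1m\sum_jg_jv_j$ has standard deviation at least $\frac12k_i^{3/4}m^{-5/4}=b_i/2$. Hence $\rho(m)\ge\norm b/3$.
\end{proof}

Together with Section~\ref{sec:abs}, this shows that each of $\eps^*(m)$, $\max_{a\in\cU_m}\norm a$ and $R(m^{3/2})+\rho(m)$ is at most a constant times the next, cyclically. Theorem~\ref{thm:abs} and Theorem~\ref{thm:main}(a) follow.

\appendix
\section*{Appendix}

\section{Norms of cotype 2}\label{app:cotype}

Case (c) of Theorem~\ref{thm:main} follows from Proposition~\ref{prop:general} exactly as case (b) does, with the lemma below in place of Lemma~\ref{lem:trace}. We use two more published results.
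\begin{enumerate}
\item[(F4)] Given finitely many $z_l\in\R^d$, there are weights $s_l\ge0$, at most $4d$ of them nonzero, with $\sum_lz_lz_l^\top\preceq\sum_ls_lz_lz_l^\top\preceq9\sum_lz_lz_l^\top$~\cite{BSS12}.
\item[(F5)] Under cotype $2$ with constant $\kappa$, $(\E\norm{\sum_jg_jx_j}^2)^{1/2}\le C_\kappa\E\norm{\sum_j\sigma_jx_j}$ for independent standard Gaussians $g_j$~\cite{MP76}.
\end{enumerate}

\begin{lemma}
Suppose the seminorm has cotype $2$ with constant $\kappa$ and rank at most $N$. Then some $\Phi$ satisfies~\eqref{eq:factor} with $\eta=0$ and $\gamma=34\kappa C_\kappa\sqrt N\,R(N)$.
\end{lemma}

\begin{proof}
Work in the span of $V$ modulo the kernel of the seminorm. This is a normed space of dimension $r\le N$, and we may assume $r\ge1$. For a distribution $\nu$ on $V$, let $\Sigma_\nu=\sum_v\nu_vvv^\top$.

Apply (F4) to the vectors $\sqrt{\nu_v}\,(v,1)$. This gives weights $\omega_v\ge0$, at most $4(r+1)$ of them nonzero, with $\sum_v\omega_v\le9$ and $\sum_v\omega_vvv^\top\succeq\Sigma_\nu$. Taking $\lceil N\omega_v\rceil$ copies of each $v$ yields at most $17N$ vectors $v_j$ with $\sum_jv_jv_j^\top\succeq N\Sigma_\nu$. Gaussian averages of a convex function increase with the covariance. So (F5) and the triangle inequality give
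\begin{equation}\label{eq:gauss}
\bigl(\E_{g\sim\mathcal N(0,\Sigma_\nu)}\norm g^2\bigr)^{1/2}\le17C_\kappa\sqrt N\,R(N)=\frac\gamma{2\kappa}.
\end{equation}

The rest is the separation argument behind Kwapie\'n's theorem~\cite{Kwa72}. Let $\mathcal K$ be the convex hull of $\{aa^\top:\norm a=1\}$, which is compact. Let $\mathcal S$ be the closed convex set of symmetric $\Gamma$ with $\Gamma\preceq\Sigma_\nu/\gamma^2$ for some $\nu$. A centered Gaussian with covariance in $\mathcal K$ has $\E\norm g^2\ge\kappa^{-2}$, by cotype. One with covariance in $\mathcal S$ has $\E\norm g^2\le\kappa^{-2}/4$, by~\eqref{eq:gauss}. So the two sets are disjoint.

Since $0\in\mathcal S$, separation gives a symmetric $P$ with $\tr(P\Gamma)\ge1$ on $\mathcal K$ and $\tr(P\Gamma)\le1$ on $\mathcal S$. Thus $\norm a^2\le a^\top Pa$ for all $a$, and $v^\top Pv\le\gamma^2$ for $v\in V$. Take $\Phi=P^{1/2}/\gamma$.
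\end{proof}

\section{Learning rates and examples}\label{app:more}

We first record the standard interpretation of $R$.

\begin{lemma}\label{lem:learn}
For every seminorm, $R(N)/8\le\inf_{\hat p}\sup_p\E\norm{\hat p-p}\le R(N)$, where $\hat p$ ranges over estimators that use $N$ samples from $p$.
\end{lemma}

\begin{proof}
The empirical distribution gives the upper bound, by symmetrization. For the lower bound, take vectors attaining $R(N)$ and pad them with zeros to get $v_t=e_{i_t}-e_{j_t}$ for $t\le2N$. Given signs $\sigma_t$, let $p$ choose a uniform $t$ and output $i_t$ or $j_t$ according to $\sigma_t$. Then $p$ is a fixed vector plus $\frac1{4N}\sum_t\sigma_tv_t$.

Reveal $(t,\sigma_t)$ with each sample. The unrevealed signs remain uniform, so by symmetry the expected error is at least $\frac1{4N}\E\norm{\sum_{t\text{ unrevealed}}\sigma_tv_t}$. Each $t$ is unrevealed with probability $(1-\frac1{2N})^N\ge\frac12$, independently of the signs. By Jensen's inequality the error is at least $R(N)/8$.
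\end{proof}

For a channel, learning in output total variation is closely related to channel resolvability~\cite{HV93}. Theorem~\ref{thm:main} turns this into a statement about testing.

\begin{corollary}\label{cor:channel}
Let $\mathsf W$ be a channel with finite alphabets and capacity $\mathsf C>0$ nats. For distributions on input strings of length $d$, use the seminorm $\norm a=\norm{\mathsf W^{\otimes d}a}_1$. For every fixed $\eps>0$ below an absolute constant, the sample complexity of closeness testing is $\exp(\frac23\mathsf Cd+o(d))$.
\end{corollary}

\begin{proof}
Fix $0<\delta<\mathsf C$. Let $y$ be the capacity-achieving output distribution, so that $\mathrm{KL}(\mathsf W(\cdot|x)\,\|\,y)\le\mathsf C$ for every letter $x$. By Chebyshev's inequality, uniformly over input strings, all but $o(1)$ of the output mass lies where the density with respect to $y^{\otimes d}$ is at most $e^{(\mathsf C+\delta)d}$. Discarding the rest and applying Cauchy--Schwarz gives
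\[
R(N)\le o(1)+2\sqrt{e^{(\mathsf C+\delta)d}/N}.
\]
Conversely, let $d$ be large and $N\le e^{(\mathsf C-\delta)d}$. The channel coding theorem gives $2N$ codewords with disjoint decoding sets and maximal error at most $\frac14$. Pair them to form $v_1,\dots,v_N$. For any choice of signs, consider the function equal to each codeword's sign on its decoding set. Every signed codeword contributes at least $\frac12$ against this function, so $R(N)\ge1$. Now apply Theorem~\ref{thm:main}(b) and $\rho(m)\le2m^{-1/4}$.
\end{proof}

\noindent{\bf A seminorm for which the formula fails.}
Let $L=m^3$, and let $\mathcal F\subseteq\{\pm1\}^L$ be an $m$-wise independent family of size at most $(2L)^m$. On the domain $[L]\times\{\pm1\}$, define
\[
\norm a=\max_{f\in\mathcal F}\Bigl|\sum_{t,s}s\,f_t\,a_{t,s}\Bigr|.
\]
Let $q$ be uniform, and let $p$ be uniform on the graph of a random $f\in\mathcal F$. Then $\norm{p-q}=1$. With probability at least $1-1/m$, no index $t$ repeats among $m$ samples. Given this event, samples from $p$ and samples from $q$ have the same law. So $\eps^*(m)\ge1$ for large $m$. On the other hand, $R(N)=O(\sqrt{\log|\mathcal F|/N})$, and hence $R(m^{3/2})+\rho(m)=O(m^{-1/4}\sqrt{\log m})$. We leave open the problem of characterizing the seminorms for which the formula of Theorem~\ref{thm:main} holds.

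\end{document}
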